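# Asymptotically Nonexpansive Mappings Need Not Have Approximate Fixed Points: The Sharp Lipschitz Threshold 3 on the Unit Ball of $\mathcal C[0,1]$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every nonexpansive self-mapping of a bounded closed convex subset of a Banach space has approximate fixed points. We answer negatively the long-standing question whether the same holds for asymptotically nonexpansive mappings. For each $L\ge3$ we construct an $L$-Lipschitzian self-mapping $S$ of the closed unit ball of $\mathcal C[0,1]$ such that $S^n$ is nonexpansive for all $n\ge2$, while $\|x-Sx\|\ge1-1/L$ for all $x$. No $L$-Lipschitzian self-mapping of a unit ball has larger minimal displacement. The number 3 is sharp for this ball: if an asymptotically nonexpansive self-mapping satisfies $\sup_n\mathrm{Lip}(S^n)<3$, then an explicit algorithm finds approximate fixed points. Finally, on bounded closed convex subsets of arbitrary Banach spaces, approximate fixed points exist whenever $\mathrm{Lip}(S^n)\le1+\theta_n$ with $\theta_n\ge0$ and $\sum_n\theta_n<1/2$.

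**Keywords:** asymptotically nonexpansive mapping; approximate fixed point; minimal displacement; uniformly Lipschitzian mapping; space of continuous functions

**MSC:** 47H09; 47H10; 47J26; 46E15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and write $\mathrm{Lip}(S)$ for the least Lipschitz constant of a mapping $S:C\to C$. Following Goebel and Kirk [2], $S$ is called *asymptotically nonexpansive* if there are numbers $\theta_n\ge0$ with $\theta_n\to0$ and

$$\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|\quad\forall x,y\in C,\ n\ge1.\tag{1.1}$$

The *minimal displacement* of $S$ is

$$\delta(S):=\inf_{x\in C}\|x-Sx\|,$$

and $S$ has *approximate fixed points* if $\delta(S)=0$. The basic iterative method for this class is due to Schu.

**Algorithm 1.1** (see [3]). **Initialization:** Choose $x_1\in C$ and $\{\alpha_n\}\subset[a,b]\subset(0,1)$.

**Iterations:** Put $x_{n+1}=(1-\alpha_n)x_n+\alpha_nS^nx_n$.

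The analysis of such methods first gives $x_n-S^nx_n\to0$, and must then pass to $x_n-Sx_n\to0$. Ceng et al. [1] recently built steps of this kind into two extragradient methods for variational inequalities and Bregman relatively asymptotically nonexpansive mappings. They make the second passage by assuming that

$$S^{n+1}x_n-S^nx_n\to0.\tag{1.2}$$

In [1] the space is uniformly convex and a solution is assumed to exist. Without these assumptions, one must first ask whether *any* sequence satisfies (1.2). Under (1.1), this happens exactly when $\delta(S)=0$. Indeed, (1.2) says that the displacements of the points $S^nx_n$ tend to zero, and conversely $x_n-Sx_n\to0$ implies (1.2). This leads to the following problem, recorded as open in, for example, [4, Section 1].

**Problem.** *Does every asymptotically nonexpansive self-mapping of a bounded closed convex subset of a Banach space have approximate fixed points?*

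For nonexpansive mappings the answer is yes, by the contraction principle. For asymptotically nonexpansive mappings, the known positive answers use the geometry of the domain. Goebel and Kirk [2] obtained fixed points in uniformly convex spaces. Kirk, Martínez Yáñez and Shin [5] obtained approximate fixed points in spaces with the super fixed point property, and Wiśnicki [6] strengthened their conclusion to the existence of fixed points. The theorem announced in the recent preprint [17] would place all superreflexive spaces in that class. Closest to our work, Khamsi [7] gave a positive answer in bounded hyperconvex metric spaces, and hence for the unit ball of $L^\infty[0,1]$.

This article shows that the answer is negative for the unit ball $B$ of $\mathcal C[0,1]$, and determines where the failure begins. For $L\ge1$, let $\eta(L)$ be the supremum of $\delta(S)$ over all asymptotically nonexpansive $S:B\to B$ with $\sup_n\mathrm{Lip}(S^n)\le L$. We prove that

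$$\eta(L)=\begin{cases}0,&1\le L<3,\\ 1-1/L,&L\ge3.\end{cases}\tag{1.3}$$

The value $1-1/L$ is Goebel's bound [8] for arbitrary $L$-Lipschitzian mappings. Our examples attain it with $\theta_n=0$ for every $n\ge2$, so no decay condition on the tail of $\{\theta_n\}$ gives a positive answer. On the other hand, we show that the condition $\sum_n\theta_n<1/2$ gives one in every Banach space.

Several earlier ideas enter the proofs. The counterexample adjoins new points as freely as possible, in the spirit of Katětov [11]. One case of its analysis is a discrete analogue of the intermediate value argument behind the extremal Lipschitzian mappings of [8]. The main new ingredient is an estimate for loops of index $\pm1$ (Lemma 3.3). Shrinking an orbit by moving to a center goes back to [9] and was used in hyperconvex spaces in [10]. To reach the constant 3 we add an implicit truncation step. Detecting fixed points through one average of iterates, without assumptions on the norm, is related to Suzuki's work [12] on nonexpansive semigroups.

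Section 2 collects the tools. Section 3 contains the counterexample and the two positive results. Section 4 discusses a finite implementation and the consequences for (1.2), and Section 5 lists what remains open.

## 2. Preliminaries

For a nonempty compact Hausdorff space $\Omega$, let $\mathcal C(\Omega)$ be the space of real continuous functions with the supremum norm. The symbols $\vee$ and $\wedge$ denote pointwise maximum and minimum. We call $C\subset\mathcal C(\Omega)$ an *order-convex sublattice* if

$$x,y\in C,\quad z\in\mathcal C(\Omega),\quad x\wedge y\le z\le x\vee y\quad\Longrightarrow\quad z\in C.$$

Such a set is convex. Examples are closed balls, order intervals, and the unit ball of $c_0\subset\mathcal C(\mathbf N\cup\{\infty\})$. Put

$$\mathrm{mid}(x_1,\dots,x_N):=\tfrac12\Big(\bigvee_ix_i+\bigwedge_ix_i\Big).$$

This function lies in every order-convex sublattice containing the $x_i$. Pointwise comparison gives

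$$\|x_k-\mathrm{mid}(x_1,\dots,x_N)\|\le\tfrac12\max_{i,j}\|x_i-x_j\|\tag{2.1}$$

and

$$\|\mathrm{mid}(x_1,\dots,x_N)-\mathrm{mid}(y_1,\dots,y_N)\|\le\max_i\|x_i-y_i\|.\tag{2.2}$$

**Lemma 2.1** ([8]). Let $L\ge1$ and let $S$ be an $L$-Lipschitzian self-mapping of the closed unit ball of a Banach space. Then $\delta(S)\le1-1/L$.

**Proof.** For $0<s<1/L$ the contraction $sS$ has a fixed point $x$, and $\|x-Sx\|=(1-s)\|Sx\|\le1-s$. ∎

**Lemma 2.2.** Let $K$ and $\Omega$ be nonempty compact metric spaces, with $\Omega$ uncountable. There are linear operators $U:\mathcal C(K)\to\mathcal C(\Omega)$ and $Q:\mathcal C(\Omega)\to\mathcal C(K)$ of norm one with $QU=I$.

**Proof.** The space $\Omega$ contains a Cantor set $Z$. Milutin's lemma [13, Theorem 5.6] provides a continuous surjection $\varphi:Z\to K$ and a norm-one linear operator $A:\mathcal C(Z)\to\mathcal C(K)$ with $A(f\circ\varphi)=f$ for all $f$. The Borsuk–Dugundji theorem [14] provides a norm-one linear operator $W:\mathcal C(Z)\to\mathcal C(\Omega)$ with $(Wg)|_Z=g$ for all $g$. Put $Uf=W(f\circ\varphi)$ and $Qx=A(x|_Z)$. ∎

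The next identity expresses the known invariant measure of the reflected random walk; see [15].

**Lemma 2.3.** Let $J$ be a random variable taking finitely many positive integer values. Put $\pi(0)=\frac12$ and $\pi(k)=\mathbb P(J>k)+\frac12\mathbb P(J=k)$ for $k\ge1$. For every real sequence $\{\phi(l)\}_{l\ge0}$ with $\phi(0)=0$,

$$\sum_{k\ge0}\pi(k)\,\mathbb E\,\phi(|k-J|)=\sum_{l\ge1}\pi(l)\phi(l).$$

**Proof.** Put $\pi(k)=0$ for $k<0$, and let $g(k)=\mathbb P(J>k)+\frac12\mathbb P(J=k)$ for all $k\in\mathbf Z$. For $l\ge1$, the coefficient of $\phi(l)$ on the left is

$$\mathbb E\,\pi(J+l)+\mathbb E\,\pi(J-l)=\mathbb E\,g(J+l)+\mathbb E\,g(J-l)-\mathbb P(J<l)-\tfrac12\mathbb P(J=l).$$

The difference of two independent copies of $J$ is symmetric, so $\mathbb E\,g(J+l)+\mathbb E\,g(J-l)=1$. The coefficient therefore equals $\pi(l)$. ∎

## 3. Main Results

We begin with the counterexample. The mapping is first defined formally on polynomials, and the norm is chosen afterwards. Until the end of the proof of Theorem 3.1, fix

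$$L\ge3,\qquad c:=1-1/L,\qquad k_1:=L,\qquad k_n:=1\quad(n\ge2).$$

Let $V=\{t_1,t_2,\dots\}$ be a set of variables, and let $\mathcal P=\mathbf Q[t_1,t_2,\dots]$ be the countable set of polynomials in them with rational coefficients. Put $V_r=\{t_1,\dots,t_r\}$ and $\mathcal P_r=\mathbf Q[t_1,\dots,t_r]$, with $V_0=\emptyset$ and $\mathcal P_0=\mathbf Q$.

**Construction 3.1. Initialization:** Fix an enumeration of $\mathcal P$. For $i=1,2,\dots$, let $P_i$ be the first element of $\mathcal P_{i-1}$ different from $P_1,\dots,P_{i-1}$. Each polynomial is chosen exactly once, since it has only finitely many predecessors and belongs to $\mathcal P_r$ for all large $r$. Define a bijection $S:\mathcal P\to V\subset\mathcal P$ by

$$SP_i:=t_i.$$

Put $K_0=[-1,1]^{\mathbf N}$ with the product topology, and regard polynomials as functions on $K_0$.

**Iterations:** Given $K_j$, define $K_{j+1}$ as follows.

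Step 1. Put $\|F\|_j=\max_{\xi\in K_j}|F(\xi)|$ for $F\in\mathcal P$.

Step 2. Put

$$K_{j+1}=\big\{\xi\in K_0:\ |(S^nF)(\xi)-(S^nG)(\xi)|\le k_n\|F-G\|_j\ \ \forall F,G\in\mathcal P,\ n\ge1\big\}.\tag{3.1}$$

Each $K_j$ is compact and contains $0$. By induction, $K_{j+1}\subset K_j$, so the seminorms $\|\cdot\|_j$ decrease with $j$. We must show that they never make $F-SF$ smaller than $c$.

A *$j$-path* from $u\in V$ to $v\in V$ is a finite sequence of steps $(n_i,F_i,G_i)$, $1\le i\le s$, where $n_i\ge1$ and $F_i,G_i\in\mathcal P$, such that

$$u=S^{n_1}F_1,\qquad S^{n_i}G_i=S^{n_{i+1}}F_{i+1}\quad(i<s),\qquad S^{n_s}G_s=v.$$

Its *length* is $\sum_ik_{n_i}\|F_i-G_i\|_j$. The empty path is allowed when $u=v$. Let $d_j(u,v)$ be the infimum of these lengths. Then $d_j$ is a pseudometric on $V$. We use the convention $d_j(u,\emptyset)=\infty$.

**Lemma 3.1.** For $u,v\in V$, $r\ge0$ and $H\in\mathcal P_r$,

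(i) $\|u-v\|_{j+1}=\min\{2,d_j(u,v)\}$;

(ii) $\|u-H\|_{j+1}\ge\min\{1,d_j(u,V_r)\}$.

**Proof.** Identify a point of $K_0$ with a function $V\to[-1,1]$. By (3.1), $K_{j+1}$ consists exactly of those functions which are 1-Lipschitzian for $d_j$. This gives the upper bound in (i). The function $\min\{2,d_j(u,\cdot)\}-1$ gives equality.

For (ii), the two functions $\pm\min\{1,d_j(\cdot,V_r)\}$ belong to $K_{j+1}$ and vanish on $V_r$. Thus $H$ has the same value at these two points, while the values of $u$ differ by $2\min\{1,d_j(u,V_r)\}$. ∎

**Lemma 3.2.** Let $F\in\mathcal P$, and consider a $j$-path of length $\ell$ from $SF$ to $v$. There are $G\in\mathcal P$ and a $j$-path of length $b$ from $SG$ to $v$ such that

$$\ell\ge L\|F-G\|_j+b,$$

and either $G\in V$, or the latter path is empty and $SG=v$.

**Proof.** Take the longest initial segment all of whose steps have $n_i=1$. Write its endpoint as $SG$, with $G=F$ if the segment is empty. Since $S$ is injective, the segment starts with $F_1=F$ and its consecutive steps satisfy $G_i=F_{i+1}$. Its length is therefore at least $L\|F-G\|_j$.

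If another step $(n,F',G')$ follows, then $n\ge2$ and $SG=S^nF'$. Hence $G=S^{n-1}F'\in V$. ∎

Call the elements of $\mathcal P\setminus V$ *roots*. The preimage $P_i$ of $t_i$ is either a root or a variable with a smaller subscript. Consequently, each $F\in\mathcal P$ has a unique representation

$$F=S^{h(F)}\widehat F,$$

where $\widehat F$ is a root and $h(F)\ge0$ is an integer. Clearly $\widehat{SF}=\widehat F$ and $h(SF)=h(F)+1$.

A *$j$-loop* is a nonempty finite cyclic sequence of *edges* $(F_i,G_i;l_i)$, $i\in\mathbf Z/s\mathbf Z$, where $F_i,G_i\in\mathcal P$, the *label* $l_i$ lies in $\{0,\dots,j\}$, and $\widehat{G_i}=\widehat{F_{i+1}}$. Its *index* and its *cost* are, respectively,

$$\sum_i\big(h(G_i)-h(F_i)\big)\qquad\text{and}\qquad\sum_i\|F_i-G_i\|_{l_i}.$$

We will use the following observation twice.

(O) A nonempty $l$-path from $u$ to $v$ gives a string of edges $(F_i,G_i;l)$. Consecutive roots match, the first root is $\widehat u$, and the last is $\widehat v$. The contribution to the index telescopes to $h(v)-h(u)$. Since $k_n\ge1$, the cost of the string is at most the length of the path.

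**Lemma 3.3.** Suppose that $\|F-SF\|_j\ge c$ for all $F\in\mathcal P$. Then every $j$-loop of index $\pm1$ has cost at least $c$.

**Proof.** Suppose not. Among the $j$-loops of index $\pm1$ and cost less than $c$, choose one for which $(N_j,N_{j-1},\dots,N_0)$ is lexicographically least, where $N_l$ is the number of edges with label $l$. This is possible because the lexicographic order on $(j+1)$-tuples of nonnegative integers is a well-order. Let $s$ be the number of its edges.

If $s=1$, the two ends of the edge have the same root and their values of $h$ differ by one. They are therefore $H$ and $SH$ for some $H$, and the cost is at least $\|H-SH\|_j\ge c$. Hence $s\ge2$.

*Every edge has at least one end which is a root.* Suppose that $(u,v;l)$ is an edge with $u,v\in V$. If $u=v$, deleting it contradicts minimality. If $u\ne v$, then $\|u-v\|_0=2>c$, so $l\ge1$. Since $\|u-v\|_l<2$, Lemma 3.1(i) gives $\|u-v\|_l=d_{l-1}(u,v)$. Using (O), replace this edge by the string obtained from an almost shortest $(l-1)$-path. The index is unchanged and the total cost stays below $c$. The number $N_l$ decreases and the higher labels are unaffected, contrary to minimality.

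*In each pair $(G_i,F_{i+1})$, at most one member is a root.* If both are roots, they are equal. Replace the two adjacent edges by

$$(F_i,G_{i+1};\max\{l_i,l_{i+1}\}).$$

The index is unchanged. The cost does not increase, by the triangle inequality and the monotonicity of the seminorms. One of the numbers $N_l$ decreases and none increases, again contrary to minimality.

The $2s$ positions occupied by the $F_i$ and $G_i$ thus contain at least $s$ and at most $s$ roots. Hence each edge, and each pair $(G_i,F_{i+1})$, contains exactly one root. Going around the loop, we find that either all $F_i$ are roots and all $G_i$ are variables, or the reverse holds. All terms of the index are then nonzero integers of the same sign. Its absolute value is at least $s\ge2$, a contradiction. ∎

**Lemma 3.4.** For all $j\ge0$ and $F\in\mathcal P$, we have $\|F-SF\|_j\ge c$.

**Proof.** Since $P_i$ does not involve $t_i$, we have $\|P_i-t_i\|_0\ge1$. This settles $j=0$. Assume the assertion for $j$, fix $F\in\mathcal P$, and put

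$$R:=\inf_{v\in V}\|F-v\|_j.$$

**Case 1:** $R\ge1/L$. Put $\rho_r=\inf_{H\in\mathcal P_r}\|F-H\|_{j+1}$. This is zero for large $r$. Let $r\ge0$ be the least integer with $\rho_r<1/L$.

We claim that $d_j(SF,V_r)\ge1$. This is clear if $r=0$. Otherwise, apply Lemma 3.2 to a $j$-path from $SF$ to $t_i$, where $i\le r$. If $G\in V$, the length is at least $LR\ge1$. If $G\notin V$, then $G=P_i\in\mathcal P_{r-1}$, and the length is at least

$$L\|F-G\|_j\ge L\|F-G\|_{j+1}\ge L\rho_{r-1}\ge1.$$

This proves the claim. By Lemma 3.1(ii), $\|SF-H\|_{j+1}\ge1$ for all $H\in\mathcal P_r$. Therefore $\|SF-F\|_{j+1}\ge1-\rho_r>c$.

**Case 2:** $R<1/L$. Choose $v\in V$ with $R':=\|F-v\|_j<1/L$. Consider any $j$-path of length $\ell$ from $SF$ to $v$. Take $G$ and $b$ from Lemma 3.2, and put $a=\|F-G\|_j$.

By (O), the path from $SG$ to $v$, followed by the edge $(v,G;j)$, gives a $j$-loop of index $h(G)-h(SG)=-1$. If the path is empty, the loop consists of that edge alone. Since $\|v-G\|_j\le R'+a$, Lemma 3.3 yields

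$$a+b+R'\ge c.\tag{3.2}$$

Moreover, $a\ge R$. If $G\in V$, this follows from the definition of $R$. Otherwise $b=0$, and (3.2) together with $L\ge3$ gives

$$a\ge c-R'>1-2/L\ge1/L>R.$$

It follows that

$$\ell\ge La+b=(L-1)a+(a+b)\ge(L-1)R+c-R'.$$

Take the infimum over all paths and use Lemma 3.1(i). This gives

$$\|SF-F\|_{j+1}\ge\|SF-v\|_{j+1}-R'\ge\min\{2-R',\ c+(L-1)R-2R'\}.$$

Letting $R'$ approach $R$, we obtain

$$\|SF-F\|_{j+1}\ge\min\{2-R,\ c+(L-3)R\}\ge c.$$

This completes the induction. ∎

We can now prove the first main result.

**Theorem 3.1.** Let $\Omega$ be an uncountable compact metric space, for instance $[0,1]$, and let $B$ be the closed unit ball of $\mathcal C(\Omega)$. For every $L\ge3$ there is a mapping $S:\mathcal C(\Omega)\to B$ such that

(i) $S$ is $L$-Lipschitzian;

(ii) $S^n$ is nonexpansive for every $n\ge2$;

(iii) $\|x-Sx\|\ge1-1/L$ for every $x\in\mathcal C(\Omega)$.

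In particular, $S|_B$ is an asymptotically nonexpansive self-mapping of $B$ without approximate fixed points.

**Proof.** Let $K=\bigcap_jK_j$. This is a nonempty compact metrizable space. For $F\in\mathcal P$, choose maximizers of $|F|$ on the sets $K_j$. Each of their cluster points lies in $K$, so

$$\lim_{j\to\infty}\|F\|_j=\|F\|_K:=\max_K|F|.$$

By (3.1) and Lemma 3.4,

$$\|S^nF-S^nG\|_K\le k_n\|F-G\|_K,\qquad\|F-SF\|_K\ge c\tag{3.3}$$

for all $F,G\in\mathcal P$ and $n\ge1$.

The first inequality shows that $F|_K\mapsto(SF)|_K$ is well defined and $L$-Lipschitzian. Its values are coordinate functions, so they lie in the unit ball. Its domain is dense in $\mathcal C(K)$ by the Stone–Weierstrass theorem. It therefore extends to an $L$-Lipschitzian mapping $S_0$ of $\mathcal C(K)$ into its unit ball. By continuity, (3.3) holds for $S_0$ on all of $\mathcal C(K)$.

Take $U$ and $Q$ from Lemma 2.2. The mapping $US_0Q$ takes values in $B$, and $(US_0Q)^n=US_0^nQ$. Hence it satisfies (i) and (ii). Finally,

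$$\|x-US_0Qx\|\ge\|Qx-S_0Qx\|\ge c,$$

which gives (iii). ∎

We next show that 3 cannot be replaced by a smaller number. Assume the following conditions.

(C1) $\Omega$ is a compact Hausdorff space, and $C\subset\mathcal C(\Omega)$ is a nonempty bounded closed order-convex sublattice.

(C2) $S:C\to C$ is asymptotically nonexpansive, and $\mathrm{Lip}(S^n)\le L$ for all $n\ge1$, where $1\le L<3$.

**Algorithm 3.1. Initialization:** Using (C2), choose $\lambda\ge1$ and an integer $D\ge1$ such that

$$\mathrm{Lip}(S^n)\le\lambda\quad\forall n\ge D,\qquad q:=\lambda^2\,\frac{L+7}{10}<1.$$

Choose $x_0\in C$ and an integer $r\ge1$. Put $\Delta_k=q^k\operatorname{diam}C$.

**Iterations:** For $k=0,\dots,r-1$, put $N=2^{r-k-1}$ and $R=\lambda^2\Delta_k/10$, and compute $x_{k+1}$ as follows.

Step 1. Calculate $y_i=S^{D+i}x_k$ for $0\le i\le2N$, and

$$w=\tfrac35y_N+\tfrac25\,\mathrm{mid}(y_0,\dots,y_{2N}).$$

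Step 2. Calculate $u=S^Dy_N$ and $v=S^Dw$, and put

$$m=\tfrac12(u+v),\qquad a=(u\vee v)-R,\qquad b=(u\wedge v)+R.$$

Step 3. Let $x_{k+1}$ be the fixed point in $C$ of

$$\Phi(x):=a\vee\Big(b\wedge\big(\tfrac23m+\tfrac13Z(x)\big)\Big),\qquad\text{where }Z(x):=\mathrm{mid}(Sx,\dots,S^Nx).$$

**Theorem 3.2.** Under (C1) and (C2), Algorithm 3.1 is well defined and

$$\|x_r-Sx_r\|\le q^r\operatorname{diam}C.$$

In particular, $\delta(S)=0$.

**Proof.** Put $e_N(x)=\max_{1\le n\le N}\|x-S^nx\|$. We prove by induction that

$$e_{2^{r-k}}(x_k)\le\Delta_k.\tag{3.4}$$

This is clear for $k=0$, and the case $k=r$ is the assertion. Assume (3.4) for some $k<r$, so that $e_{2N}(x_k)\le\Delta_k$. We divide the induction step into three claims.

**Claim 1.** For $1\le n,n'\le N$,

$$\|u-v\|\le2R,\quad\|S^nu-v\|\le8R,\quad\|S^nv-u\|\le8R,\quad\|S^nu-S^{n'}u\|\le10R.\tag{3.5}$$

For $0\le i<j\le2N$, we have $\|y_i-y_j\|\le\lambda\|x_k-S^{j-i}x_k\|\le\lambda\Delta_k$. By (2.1), the point $w\in C$ satisfies

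$$\|w-y_N\|\le\tfrac15\lambda\Delta_k,\qquad\|w-y_i\|\le\tfrac45\lambda\Delta_k\quad(0\le i\le2N).$$

Now (3.5) follows from the choice of $\lambda$ and the identities

$$u=S^Dy_N=S^{D+n}y_{N-n},\qquad S^nu=S^Dy_{N+n},\qquad v=S^Dw,\qquad S^nv=S^{D+n}w.$$

**Claim 2.** The mapping $\Phi$ is a contraction of $C$, and its fixed point $x=x_{k+1}$ is within distance $R$ of each of $u$, $v$ and $m$.

Since $\|u-v\|\le2R$, we have $a\le m\le b$. For $y\in C$, the function $g=\frac23m+\frac13Z(y)$ belongs to $C$. Its truncation $\Phi(y)$ lies between $g\wedge m$ and $g\vee m$, so $\Phi(y)\in C$. Truncation is nonexpansive, so (2.2) gives $\mathrm{Lip}(\Phi)\le L/3<1$. The distance bounds follow from $a\le x\le b$.

**Claim 3.** We have $e_N(x)\le(L+7)R=\Delta_{k+1}$.

Fix $1\le n\le N$. By Claim 2, $S^nx$ is within $LR$ of both $S^nu$ and $S^nv$. By (3.5), it is within $(L+8)R$ of both $v$ and $u$. Thus

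$$a-(L+7)R\le S^nx\le b+(L+7)R.\tag{3.6}$$

Similarly, $\|S^nx-S^{n'}x\|\le(2L+10)R$ for $1\le n,n'\le N$. Hence (2.1) gives

$$\|S^nx-Z(x)\|\le(L+5)R.\tag{3.7}$$

Fix $t\in\Omega$. If $x(t)=b(t)$, then (3.6) gives $(S^nx)(t)-x(t)\le(L+7)R$. If $x(t)<b(t)$, the equation $x=\Phi(x)$ gives $x(t)\ge\frac23m(t)+\frac13Z(x)(t)$. Therefore

$$Z(x)(t)-x(t)\le2\big(x(t)-m(t)\big)\le2R,$$

and (3.7) again gives $(S^nx)(t)-x(t)\le(L+7)R$.

The bound $x(t)-(S^nx)(t)\le(L+7)R$ follows symmetrically, by distinguishing $x(t)=a(t)$ from $x(t)>a(t)$. This proves Claim 3 and completes the induction. ∎

**Corollary 3.1.** Formula (1.3) holds for the unit ball of $\mathcal C(\Omega)$ whenever $\Omega$ is an uncountable compact metric space. For $L\ge3$, the supremum is attained by a mapping whose iterates $S^n$, $n\ge2$, are nonexpansive.

**Proof.** For $L<3$, apply Theorem 3.2. For $L\ge3$, combine Theorem 3.1 with Lemma 2.1. ∎

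**Remark 3.1.** The conclusion of Theorem 3.2 cannot be strengthened to the existence of a fixed point. The classical nonexpansive mapping

$$(Sx)(t)=\max\{-1,\min\{1,x(t)+2t-1\}\}$$

has none in the unit ball of $\mathcal C[0,1]$, since a fixed point would equal $-1$ for $t<1/2$ and $1$ for $t>1/2$.

Our last result makes no assumption on the norm.

(C3) $C$ is a nonempty bounded closed convex subset of a Banach space, and $S:C\to C$ satisfies (1.1) with $\Theta:=\sum_{n\ge1}\theta_n<1/2$.

Put $\sigma_m=\sum_{k\ge1}\theta_k\min\{1,k/m\}$. Then $\sigma_m<1/2$, and $\sigma_m\to0$ by dominated convergence.

**Algorithm 3.2. Initialization:** Choose $u\in C$.

**Iterations:** For $m\ge2$, compute $x_m$ as follows.

Step 1. Put $T_m=\frac1m\sum_{j=m+1}^{2m}S^j$ and $\alpha_m=\frac1m\big(\sigma_m+\frac1m\big)$.

Step 2. Let $x_m\in C$ solve $x_m=\alpha_mu+(1-\alpha_m)T_mx_m$.

**Theorem 3.3.** Under (C3), Algorithm 3.2 is well defined and

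$$\|x_m-Sx_m\|\le\frac{\operatorname{diam}C}{1-2\Theta}\Big(16\sigma_m+\frac8m\Big).$$

In particular, $\delta(S)=0$.

**Proof.** We have $0<\alpha_m<1/2$ and $\mathrm{Lip}(T_m)\le1+\sigma_m/m<1+\alpha_m$. Thus Step 2 asks for the fixed point of a contraction.

Fix $m$, and write $x=x_m$ and $\Delta=\operatorname{diam}C$. Then $\|x-T_mx\|\le\alpha_m\Delta$. Let $J$ be uniformly distributed on $\{m+1,\dots,2m\}$, and put

$$\phi(k)=\|x-S^kx\|,\qquad\psi(k)=\mathbb E\,\phi(|k-J|),\qquad\varepsilon=\Delta\Big(\alpha_m+\frac{\sigma_m}m\Big).$$

Note that $\theta_{\min\{k,J\}}\le\theta_k+\theta_J$ and $\mathbb E\,\theta_J\le\sigma_m/m$. For $k\ge1$, it follows that

$$\phi(k)\le\|x-T_mx\|+\mathbb E\|S^Jx-S^kx\|\le\varepsilon+(1+\theta_k)\psi(k).\tag{3.8}$$

The weights $\pi(k)$ of Lemma 2.3 lie in $[0,1]$ and vanish for $k>2m$. Multiply (3.8) by $\pi(k)$ and sum over $k\ge1$. By that lemma,

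$$\sum_{k\ge1}\pi(k)\phi(k)-\sum_{k\ge1}\pi(k)\psi(k)=\tfrac12\psi(0),$$

and so

$$\tfrac12\psi(0)\le2m\varepsilon+\sum_{k\ge1}\theta_k\psi(k).\tag{3.9}$$

For $k\le m$, the numbers $\psi(k)$ and $\psi(0)$ are averages of $\phi$ over two intervals of $m$ integers which share $m-k$ elements. Since $0\le\phi\le\Delta$, we have for all $k\ge1$

$$\psi(k)\le\psi(0)+\Delta\min\{1,k/m\}.\tag{3.10}$$

Substitution in (3.9) gives

$$\big(\tfrac12-\Theta\big)\psi(0)\le2m\varepsilon+\Delta\sigma_m=\Delta\Big(5\sigma_m+\frac2m\Big).$$

Finally, $\varepsilon\le\Delta(\sigma_m+\frac1{2m})$ because $m\ge2$. Using (3.8) and (3.10) with $k=1$, we obtain

$$\|x-Sx\|\le\varepsilon+\frac32\Big(\psi(0)+\frac\Delta m\Big)\le\frac{\Delta}{1-2\Theta}\Big(16\sigma_m+\frac8m\Big).$$

This completes the proof. ∎

## 4. Implementability and Applicability

We illustrate the two sides of the threshold on the unit ball $B$ of $\mathcal C[0,1]$.

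**Example 4.1.** Step 3 of Algorithm 3.1 need not be solved exactly. Replace its fixed point $x$ by $\Phi^s(m)$ for a fixed integer $s$. Claim 2 gives $\|\Phi^s(m)-x\|\le(L/3)^sR$, and $e_N$ is $(1+L)$-Lipschitzian. Hence Theorem 3.2 remains valid when $q$ is replaced throughout by any number $q'$ with

$$\frac{\lambda^2}{10}\Big(L+7+(1+L)(L/3)^s\Big)\le q'<1.$$

Each stage then uses at most $(s+2)N+3D$ evaluations of $S$.

For instance, let $S:B\to B$ be 2-Lipschitzian, with $S^n$ nonexpansive for $n\ge2$. We may take $D=2$, $\lambda=1$, $s=5$ and $q'=0.94$. After at most $7\cdot2^r+6r$ evaluations, the algorithm returns a point with

$$\|x_r-Sx_r\|\le2(0.94)^r.$$

The number of evaluations is thus polynomial in the reciprocal of the required displacement.

**Example 4.2.** Let $S:B\to B$ be the restriction of the mapping in Theorem 3.1 with $L=3$. It satisfies (1.1) with $\theta_1=2$ and $\theta_n=0$ for $n\ge2$. By Lemma 2.1 applied to $S^n$, there are $x_n\in B$ with $x_n-S^nx_n\to0$. Nevertheless, every sequence $\{x_n\}\subset B$ satisfies

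$$\|x_n-Sx_n\|\ge\tfrac23\qquad\text{and}\qquad\|S^{n+1}x_n-S^nx_n\|\ge\tfrac23\qquad\forall n\ge1.$$

Thus no algorithm can achieve (1.2) for this mapping, although $S$ is uniformly continuous and $\sum_n\theta_n<\infty$. This does not conflict with [1], whose hypotheses include uniform convexity and the existence of a solution.

The example also shows that the formula $\lim_n\|S^nx\|/n=\delta(S)$, valid for nonexpansive self-mappings of convex sets [16], fails for asymptotically nonexpansive mappings. Here its left side is $0$ and its right side is $2/3$.

## 5. Conclusions

Asymptotically nonexpansive self-mappings of bounded closed convex sets need not have approximate fixed points, even when all iterates after the first are nonexpansive. On the unit ball of $\mathcal C[0,1]$, formula (1.3) gives the largest minimal displacement for every uniform Lipschitz bound. It jumps from $0$ to $2/3$ at $L=3$.

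We have not determined the exact threshold for arbitrary convex sets. Let $\Theta_*$ be the supremum of the numbers $\Theta$ for which $\sum_n\theta_n<\Theta$ guarantees approximate fixed points on all bounded closed convex subsets of all Banach spaces. Theorems 3.1 and 3.3 give $1/2\le\Theta_*\le2$. Our construction also leaves open whether a counterexample exists on a weakly compact convex set or on the unit ball of $c_0$.

## References

1. L.C. Ceng, Y.L. Cui, S.L. Cao, B. Li, C.S. Wang, H.Y. Hu, Parallel subgradient-like extragradient approaches for variational inequality and fixed point problems with Bregman relatively asymptotical nonexpansivity, Preprints (2023), doi:10.20944/preprints202307.2083.v1.
2. K. Goebel, W.A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc. 35 (1972) 171-174.
3. J. Schu, Weak and strong convergence to fixed points of asymptotically nonexpansive mappings, Bull. Austral. Math. Soc. 43 (1991) 153-159.
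4. U. Kohlenbach, L. Leuştean, Asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces, J. Eur. Math. Soc. 12 (2010) 71-92; arXiv:0707.1626.
5. W.A. Kirk, C. Martínez Yáñez, S.S. Shin, Asymptotically nonexpansive mappings, Nonlinear Anal. 33 (1998) 1-12.
6. A. Wiśnicki, The super fixed point property for asymptotically nonexpansive mappings, Fund. Math. 217 (2012) 265-277.
7. M.A. Khamsi, On asymptotically nonexpansive mappings in hyperconvex metric spaces, Proc. Amer. Math. Soc. 132 (2004) 365-373.
8. K. Goebel, On the minimal displacement of points under Lipschitzian mappings, Pacific J. Math. 45 (1973) 151-163.
9. K. Goebel, W.A. Kirk, A fixed point theorem for transformations whose iterates have uniform Lipschitz constant, Studia Math. 47 (1973) 135-140.
10. A. Wiśnicki, J. Wośko, Uniformly Lipschitzian group actions on hyperconvex spaces, arXiv:1504.00626 (2015).
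11. M. Katětov, On universal metric spaces, in: General Topology and Its Relations to Modern Analysis and Algebra VI, Heldermann, Berlin, 1988, pp. 323-330.
12. T. Suzuki, Common fixed points of one-parameter nonexpansive semigroups, Bull. London Math. Soc. 38 (2006) 1009-1018.
13. A. Pełczyński, Linear extensions, linear averagings, and their applications to linear topological classification of spaces of continuous functions, Dissertationes Math. 58 (1968).
14. J. Dugundji, An extension of Tietze's theorem, Pacific J. Math. 1 (1951) 353-367.
15. M. Peigné, W. Woess, On recurrence of reflected random walk on the half-line, preprint (2006).
16. E. Kohlberg, A. Neyman, Asymptotic behavior of nonexpansive mappings in normed linear spaces, Israel J. Math. 38 (1981) 269-275.
17. OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint (2026), github.com/openai/math.
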